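# The Kernel Width, Not the Step Size, Decides the Stability of $l_0$-MCC under Rademacher Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $l_0$ regularized maximum correntropy criterion ($l_0$-MCC) algorithm is an adaptive filter for robust compressive sensing. With Rademacher sensing vectors, it has been reported to be mean-square stable under every noise of finite variance once the step size is small enough. In this paper we ask which noise tails the algorithm really tolerates, and find that the answer does not involve the step size. A bound on the noise tail guarantees stability if and only if it eventually lies below a translate of the correntropy kernel. If it does, the algorithm is stable at every step size. If it does not, a single symmetric i.i.d. noise obeying the bound leaves the algorithm without a steady state at every step size, dimension and batch size, provided that the zero attraction is weaker than the largest data update. We also construct symmetric noise of finite variance under which the weights diverge almost surely at all small step sizes. The mean square deviation then grows polynomially, while the non-robust $l_0$-LMS algorithm remains stable.

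## I. Introduction

Compressive sensing (CS) recovers a sparse vector from few linear measurements. When the measurements contain outliers, the maximum correntropy criterion (MCC) is a popular replacement for least squares. It weights each residual by a Gaussian kernel of width $\sigma$, so that large residuals are almost ignored.

Jin et al. [2] solved CS problems with the $l_0$-LMS filter, which attracts small weights to zero. He et al. [1] added the correntropy weight and obtained $l_0$-MCC and its mini-batch version MB-$l_0$-MCC. For Rademacher sensing vectors of length $N$ with entries $\pm\sigma_a$, they state that

$$0<\mu<\frac{2}{N\sigma_a^2} \tag{1}$$

makes $l_0$-MCC with step size $\mu$ mean-square stable under any noise of finite variance. The stability conditions given for related filters [3]–[5] are also bounds on the step size.

There is a reason to look at the kernel instead. Far from the true signal, the kernel suppresses good measurements and passes outliers. With Rademacher vectors, a symmetric outlier of size $t$ is, half of the time, an exact measurement of a false signal whose first entry is off by $t/\sigma_a$. We therefore ask: *how light must the noise tail be to guarantee stability, and how does this depend on the step size?*

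In this paper we answer the question exactly. Under a mild condition on the zero attraction, the bound $P(|v|\ge t)\le T(t)$ on the noise $v$ guarantees stability if and only if

$$T(t)\le\exp\left(-\frac{(t-b)^2}{2\sigma^2}\right)\quad\text{for some } b \text{ and all large } t. \tag{2}$$

The criterion is the same for every step size (Theorems 1 and 2). For $T(t)=\exp(-t^2/2s^2)$ it reads $\sigma\ge s$, and for exponential tails no kernel width suffices. So Eq.(1) is not needed for light tails and is not enough for finite variance. Theorem 3 shows that the failure can be almost sure and polynomially fast.

The closest earlier work is that of Chen et al. [6]. They proved that a scalar, noiseless correntropy filter has zero probability of divergence, and left the noisy vector case open. Our results show that with noise this probability can be zero or one. The least mean fourth algorithm can diverge at any step size [7], but it does so through unbounded inputs and updates, whereas both are bounded here. Ziyin et al. [8] showed that state-dependent noise can drive stochastic gradient descent to local maxima of specially built losses.

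Our proofs borrow several ideas. The Lyapunov function is inspired by boundedness theorems for the perceptron and for products of projections [9]–[11], and it is used with a polynomial drift inequality as in [12]. The two unstable noises adapt trap models [13] and the Büttiker–Landauer ratchet [14], [15]. No result from these works is needed in the proofs.

Section II fixes the model, and Section III builds the Lyapunov function. Section IV contains the stability analysis, and Section V concludes. Technical estimates are given in the appendices.

## II. Backgrounds

### A. The $l_0$-MCC and MB-$l_0$-MCC algorithms

Let $x\in\mathbb R^N$ be the signal, $w(i)$ its estimate and $\tilde w(i)=x-w(i)$. Each iteration uses $S$ sensing vectors $\phi^{(l)}$, whose residuals are $e^{(l)}=\phi^{(l)T}\tilde w(i)+v^{(l)}$. The update is

$$w(i+1)=w(i)+\mu\sum_{l=1}^S \exp\left(-\frac{(e^{(l)})^2}{2\sigma^2}\right)e^{(l)}\phi^{(l)}+\mu\lambda z_\beta(w(i)). \tag{3}$$

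Here $\mu,\beta,\sigma>0$ and $\lambda\ge0$. The zero attraction acts entrywise by $z_\beta(u)=-\beta\,\mathrm{sgn}(u)(1-\beta|u|)^+$ and $z_\beta(0)=0$, where $u^\pm=\max(\pm u,0)$. The case $S=1$ is $l_0$-MCC.

### B. Data model and notation

The analysis in [1] treats the current data as independent of the current weights. Accordingly, we take the pairs $(\phi^{(l)},v^{(l)})$ to be i.i.d. over $l$ and $i$, with $v$ independent of $\phi$. Recycled data are discussed in Remark 1. The vector $\phi$ takes values in a finite set $\mathcal A$, and $A=\max_{\phi\in\mathcal A}\|\phi\|$. *Rademacher sensing* means that $\phi$ is uniform on $\{\pm\sigma_a\}^N$.

The initial vector is deterministic and arbitrary. The mean square deviation is $\mathrm{MSD}(i)=E\|\tilde w(i)\|^2$, and the algorithm is *stable* if $\sup_i\mathrm{MSD}(i)<\infty$.

The instability results assume that the largest data update exceeds the largest attraction:

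$$\lambda\beta<S\sigma\sigma_a\exp(-1/2). \tag{4}$$

This is mild. For example, the values $\lambda\beta=5\times10^{-5}$, $\sigma=0.03$ and $\sigma_a^2=1/300$ used in [1] satisfy it by a factor of about 20.

In all proofs we take $\sigma=\sigma_a=1$. This amounts to measuring $\phi,v,w$ in units of $\sigma_a,\sigma,\sigma/\sigma_a$, with parameters $\mu\sigma_a^2$, $\lambda/\sigma^2$ and $\beta\sigma/\sigma_a$. Put

$$\psi(e)=e\exp(-e^2/2),\qquad \gamma=\mu\lambda\beta,\qquad \rho=\|x\|_\infty+1/\beta .$$

The function $\psi$ is odd, decreases on $[1,\infty)$, and satisfies $|\psi|\le\psi(1)<1$. With a prime denoting the next iterate, Eq.(3) becomes

$$\tilde w'=\tilde w-\mu\sum_{l=1}^S\psi(e^{(l)})\phi^{(l)}+\zeta, \tag{5}$$

where $|\zeta_j|\le\gamma$, and $\zeta_j=0$ if $|\tilde w_j|>\rho$. Every step has length at most $J=\mu SA+\gamma\sqrt N$.

The coordinate vectors are $u_1,\dots,u_N$. The positive constants $c,C$ may depend on the fixed parameters and may change from line to line.

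## III. A Lyapunov function for finite sets of sensing vectors

Updates with a small residual can increase $\|\tilde w\|$. In this section we build a norm that does not see such updates, or the zero attraction, when $\tilde w$ is large.

### A. Construction

Let $\mathcal D=\mathcal A\cup\{u_1,\dots,u_N\}$. Let $\mathcal F$ be the finite family of orthogonal complements of subsets of $\mathcal D$, including $\mathbb R^N$. Write $P_F$ for the orthogonal projection onto $F$. For $\epsilon\in(0,1)$ define

$$Q_F(d)=(1+\epsilon^{\dim F})\|P_Fd\|^2,\qquad Q(d)=\max_{F\in\mathcal F}Q_F(d).$$

Then $\|d\|^2\le Q(d)\le2\|d\|^2$. We call $F$ *leading* at $d\neq0$ if $Q_F(d)\ge Q(d)-\epsilon^N\|d\|^2$. A vector $a$ is *visible* to $F$ if $P_Fa\ne0$.

**Lemma 1.** There are $\epsilon\in(0,1/N)$ and $\delta>0$ with the following property. If $F$ is leading at $d$, then $\|d-P_Fd\|\le\sqrt\epsilon\,\|d\|$. Moreover, for every $a\in\mathcal D$ visible to $F$, the numbers $a^Td$ and $a^TP_Fd$ have the same sign and modulus at least $\delta\|d\|$.

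The proof is given in Appendix A. We fix this $\epsilon$ from now on.

### B. Change in one iteration

**Lemma 2.** Let $d'=d-\mu\sum_{l=1}^S\psi_l\phi^{(l)}+\zeta$, where $|\psi_l|\le1$, $\phi^{(l)}\in\mathcal A$, $|\zeta_j|\le\gamma$, and $\zeta_j=0$ if $|d_j|>\rho$. There are constants $R_0\ge1$ and $c_0,C_0>0$ such that, for $\|d\|\ge R_0$,

$$Q_F(d')\le Q_F(d)+\|d\|\sum_l\left(C_0\xi_l^--c_0\xi_l^+\right)\quad\text{if } F \text{ is leading at } d, \tag{6}$$

$$Q_F(d')\le Q(d)-\epsilon^N\|d\|^2/2\quad\text{otherwise}. \tag{7}$$

Here $\xi_l=\psi_l\,\mathrm{sgn}(\phi^{(l)T}d)$ if $\phi^{(l)}$ is visible to $F$, and $\xi_l=0$ if not.

*Proof.* Eq.(7) holds for large $R_0$, because $Q_F(d')\le Q_F(d)+4J\|d\|+2J^2$.

Let $F$ be leading and take $R_0>\rho/\delta$. If $u_j$ is visible, then $|d_j|>\rho$ by Lemma 1, so $\zeta_j=0$. Hence $P_F\zeta=0$, and Lemma 1 gives

$$\|P_Fd'\|^2-\|P_Fd\|^2\le-2\mu\sum_l\xi_l\,|\phi^{(l)T}P_Fd|+\mu^2A^2S\sum_l|\xi_l| .$$

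For visible $\phi$ we have $\delta\|d\|\le|\phi^TP_Fd|\le A\|d\|$. If also $R_0\ge\mu A^2S/\delta$, then Eq.(6) follows with $c_0=\mu\delta$ and $C_0=6\mu A$. ∎

*Remark 1:* Suppose that all noise values are bounded by $v_{\max}$. Once $\delta\|\tilde w\|>v_{\max}$, every $\xi_l$ is nonnegative, so $Q(\tilde w)$ cannot increase outside a fixed ball. Thus on a fixed finite data set, recycled in any order and with any bounded schedule of kernel widths, the iterates are bounded at every step size. This is a form of the perceptron cycling theorem [9]. The rest of the paper concerns fresh noise.

## IV. Stability analysis of $l_0$-MCC

We first prove that Eq.(2) is sufficient, then that it is necessary, and finally consider the speed of divergence.

### A. Sufficient condition at every step size

**Theorem 1.** Suppose that $\phi$ takes finitely many values, which span $\mathbb R^N$. Suppose that either $T(t)=P(|v|\ge t)$ satisfies Eq.(2), or $v$ is a finite mixture of Gaussians. Then the algorithm is stable for all $\mu,\lambda,\beta,S$ and $x$.

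*Proof.* Define the inward and outward pulls

$$m_{\rm in}(t)=E[\psi(t+v)^+],\qquad m_{\rm out}(t)=E[\psi(t+v)^-].$$

Some bounded interval carries half of the noise law, so $m_{\rm in}(t)\ge\exp(-t^2)$ for large $t$. We claim that for every $a>0$,

$$m_{\rm out}(t)\le\exp(-at)\,m_{\rm in}(t)\quad\text{for all large } t. \tag{8}$$

Assume Eq.(2). If $v$ is bounded below, then $m_{\rm out}(t)=0$ for large $t$. Otherwise, for any $b'$ some bounded interval below $-b'$ has positive probability. This gives $m_{\rm in}(t)\ge c\exp(-(t-b')^2/2)$, while $m_{\rm out}(t)\le\exp(-(t-b)^2/2)$. Taking $b'>a+b$ proves Eq.(8).

For a Gaussian density $f$, any $b'\ge1$ and large $t$, we have $m_{\rm out}(t)\le f(-t)$ and $m_{\rm in}(t)\ge\psi(b'+1)f(b'-t)$. Taking $b'$ large gives Eq.(8), which is preserved by finite mixtures. All of these statements also hold for $-v$.

Now put $\theta=8A^2\epsilon^{-N}$ and

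$$V(d)=\sum_{F\in\mathcal F}\exp(\theta Q_F(d)).$$

Let $\tilde w=d$ with $r=\|d\|$ large, and let $F$ be leading. For a visible $\phi$ we have $\xi=\psi(t_\phi\pm v)$ with $t_\phi=|\phi^Td|\in[\delta r,Ar]$. Since $|\xi|\le1$ and $\theta c_0r\ge1$,

$$\exp\left(\theta r(C_0\xi^--c_0\xi^+)\right)\le1+\exp(\theta C_0r)\,\xi^--\tfrac12\xi^+ .$$

By Eq.(8), the mean of the right side over $v$ is at most $1-\frac14\exp(-A^2r^2)$. At least one $\phi$ is visible, because $F\neq\{0\}$ and the sensing vectors span $\mathbb R^N$. The $S$ samples are independent, so Eq.(6) yields

$$E\exp(\theta Q_F(d'))\le\exp(\theta Q_F(d))\left(1-c\exp(-A^2r^2)\right).$$

The subspace attaining $Q(d)$ is leading. Hence the leading terms of $V$ lose at least $c\exp(\theta Q(d)-A^2r^2)$ in total. By Eq.(7), each other term is at most $\exp(\theta Q(d)-4A^2r^2)$ after the step. Since $A^2r^2\le\theta Q(d)/8$, we obtain

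$$EV(d')\le V(d)-V(d)^{3/4} \tag{9}$$

outside some ball $\mathcal B$, which we take to contain $\tilde w(0)$.

The function $g_n(y)=(y^{1/4}+n/4)^4$ is increasing and concave, and $g_{n+1}(y-y^{3/4})\le g_n(y)$ for $y\ge1$. By Jensen's inequality and Eq.(9), the process $g_n(V(\tilde w(n)))$, stopped on entering $\mathcal B$, is a supermartingale. So an iterate in $\mathcal B$ is followed by $n$ iterates outside $\mathcal B$ with probability at most $C(1+n)^{-4}$. After these $n$ steps, $\|\tilde w\|\le C+nJ$. Splitting according to the last visit to $\mathcal B$ gives

$$\mathrm{MSD}(i)\le C\sum_{n\ge0}(1+n)^2(1+n)^{-4}<\infty. \qquad ∎$$

*Remark 2:* Theorem 1 covers the Gaussian mixture noise simulated in [1], whatever its outlier variance. It also covers partial Hadamard and other finite ensembles whose rows span $\mathbb R^N$. The bound on the MSD depends on $\mu$ and may be very large.

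### B. Necessity of the condition under Rademacher sensing

**Theorem 2.** Let $T$ be a positive nonincreasing function that violates Eq.(2). There is a symmetric noise law, depending only on $T$ and $\sigma$, with $P(|v|\ge t)\le T(t)$ for all $t>0$ and with the following property. Under Rademacher sensing, for every $N$, $\mu$ and $x$, and all $S,\lambda,\beta$ satisfying Eq.(4),

$$\lim_{n\to\infty}\frac1n\sum_{i<n}P(\|\tilde w(i)\|\le R)=0\quad\text{for every } R. \tag{10}$$

The convergence is uniform in the initial vector. Hence the time-averaged MSD tends to infinity, and no stationary distribution exists.

*Proof.* Put $t_0=1$. For $k\ge1$ put $b_k=2(t_{k-1}+k)$. Since Eq.(2) fails, we can choose

$$t_k\ge\exp(b_k^3)\quad\text{with}\quad T(t_k)>\exp\left(-(t_k-b_k)^2/2\right).$$

Let

$$p_k=2^{-k-2}\exp\left(-(t_k-b_k)^2/2\right),$$

and note that $p_k\ge\exp(-t_k^2/2)$. The $k$-th component of the noise has two parts:

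- a *trap*, consisting of atoms of mass $p_k/2$ at $\pm t_k$;
- a *ladder*, with density $\exp\left(-t_k^4/(t_k-|s|)^2\right)$ on $|s|\le t_k-k$.

The ladder has mass at most $2t_k\exp(-t_k^2)\le p_k$. So the $k$-th component lies in $[-t_k,t_k]$ and has mass at most $2^{-k-1}\min(1,T(t_k))$. Put the remaining mass, which is at least $1/2$, at zero. The tail bound then follows from the monotonicity of $T$.

Fix $R$ and a large $k$, and write $t=t_k$. Let $Q_1=2(R_0+J)^2$, and define the *core* to be the set where $Q(\tilde w-tu_1)\le Q_1$. The next lemma, proved in Appendix B, says that the core is much easier to reach than to leave.

**Lemma 3.** For all large $k$, with $C$ independent of $k$, the following hold.

(a) From any point with $\|\tilde w\|\le R$, the core is reached within $Ct$ steps with probability at least $\pi=\exp(-Ct^4/k)$.

(b) From any point of the core, with probability at least $1/2$, the bound $Q(\tilde w-tu_1)\le Q_1+1$ holds for the next $n_k=\lfloor\exp(t^4/2)\rfloor$ steps.

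Let $G\le n_k$ be the supremum, over initial vectors, of the expected number of $i<n_k$ with $\|\tilde w(i)\|\le R$. By (b) and the strong Markov property, this expectation is at most $G/2$ when we start in the core.

From an arbitrary start, wait for the first visit to the ball. Then run until the core is reached or $Ct$ steps have passed. By (a),

$$G\le Ct+(1-\pi/2)G,\qquad\text{so}\qquad G\le 2Ct/\pi=\exp(O(t^4/k)).$$

Cutting time into blocks of length $n_k$ shows that the average in Eq.(10) is at most $G/n_k+G/n$. Since $G/n_k\to0$ as $k\to\infty$, the theorem follows. ∎

*Remark 3:* Some condition like Eq.(4) is needed. Let $\omega=\mu S\psi(1)$ in normalized units. If $\gamma(1-\beta(\gamma+\omega))\ge\omega$ and $w(0)=0$, then induction gives $\|w(i)\|_\infty\le\gamma+\omega$ for any data. Such a filter is bounded only because it cannot leave the vicinity of zero.

### C. Almost sure divergence: finite variance noise case

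The instability in Theorem 2 is extremely slow. With power-law outliers, the weights can be driven away at a polynomial rate.

**Theorem 3.** Let $\alpha>2$ and $X>0$. There is a symmetric law $\nu_*$, depending only on $\alpha$, $X$ and $\sigma$, whose tail is of order $t^{-\alpha}$ and which has the following property. Let $v$ have law $(1-\kappa)\mathcal N(0,s^2)+\kappa\nu_*$ for any $\kappa\in(0,1)$ and $s>0$. Consider Rademacher sensing with $S=1$ and $\sigma_a\|x\|_1\le X\sigma$. Assume $\lambda>0$, Eq.(4), and

$$0<\mu<\min\left\{\frac{2}{N\sigma_a^2},\ \frac1{4\beta\sigma\sigma_a}\right\}.$$

Then $\|\tilde w(i)\|\to\infty$ almost surely, and

$$\liminf_{i\to\infty}\ i^{-2/(2+\alpha)}\,\mathrm{MSD}(i)>0 .$$

*Proof.* We show that the outliers push the first weight outward while the zero attraction holds the others in place.

Put $B=X+4$ and take $L$ large in terms of $B$. Let $\Pi$ be the $4L$-periodic measure with unit atoms on $4L\mathbb Z$ and density $\exp(-L^2)$ on $[0,3L]+4L\mathbb Z$. Let $\nu_*$ be the symmetric law that is proportional to $t^{-1-\alpha}\Pi(dt)$ on $[1,\infty)$ and has no mass in $(-1,1)$. The following ratchet property is proved in Appendix C.

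**Lemma 4.** If $L$ is large enough in terms of $B$, then for each $\mu\in(0,2)$ there is a function $H$, with $H(0)=0$ and $c\le H'\le C$, such that

$$\int\left[H\big(W+\mu\psi(t-\bar W)\big)-H(W)\right]\Pi(dt)\ge c\quad\text{whenever } |\bar W-W|\le B .$$

*1) The first weight.* Write $W=w_1$ and $Z=\max_{j\ge2}|w_j|$. By symmetry, $\bar v=\phi_1v$ has the same law as $v$ and is independent of $\phi$. If $Z\le2\mu$ and $W>1/\beta$, then

$$W'=W+\mu\psi(\bar v-\bar W),\qquad \bar W=W-\phi_1\Big(\phi^Tx-\sum_{j\ge2}\phi_jw_j\Big).$$

Here $|\bar W-W|\le X+2\mu N\le B$.

Let $W$ be large. On $|t-W|\le\sqrt W$, the outlier part of the noise law equals $(1+o(1))\,cW^{-1-\alpha}\Pi$, and the Gaussian part has mass $o(W^{-1-\alpha})$. Outside this interval, $|\psi(t-\bar W)|$ has integral $O(\exp(-W/3))$ against both $\Pi$ and the noise law. So for $W\ge W_*$, a large constant, the increment $\Delta=H(W')-H(W)$ satisfies

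$$cW^{-1-\alpha}\le E\Delta\le CW^{-1-\alpha},\qquad E\Delta^2+E|\psi(e)|\le CW^{-1-\alpha}. \tag{11}$$

The increments are bounded and $H(W)\asymp W$. After enlarging $W_*$,

$$E\frac1{H(W')}-\frac1{H(W)}\le-\frac{E\Delta}{H(W)^2}+\frac{2E\Delta^2}{H(W)^3}\le-cW^{-3-\alpha}.$$

Start from $W=W_0>W_*$ and $Z\le2\mu$. Let $\tau$ be the first time at which $W<W_*$ or $Z>2\mu$. The stopped process $1/H(W)$ is a positive supermartingale, and

$$P(\tau<\infty,\ W(\tau)<W_*)\le \frac C{W_0},\qquad E\sum_{i<\tau}W(i)^{-3-\alpha}\le \frac C{W_0}. \tag{12}$$

*2) The other weights.* We have $0<\gamma<\mu$ and $2\mu\le1/(2\beta)$. While $Z\le2\mu$, the attraction on each nonzero $w_j$ with $j\ge2$ has size between $\gamma/2$ and $\gamma$. Therefore

$$Z'\le\max(Z-\gamma/2,\ \gamma)+\mu|\psi(e)| .$$

Call a step *large* if $\mu|\psi(e)|>\gamma/4$. Any other step gives $Z'\le\max(Z-\gamma/4,\,5\gamma/4)$. After $m=\lceil8\mu/\gamma\rceil$ such steps we have $Z\le5\gamma/4$, and one large step then leaves $Z\le\gamma+\mu\le2\mu$.

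So $Z$ can exceed $2\mu$ only through a large step among the first $m$, or through two large steps at most $m$ apart. By Eq.(11), a step before $\tau$ is large with conditional probability at most $CW^{-1-\alpha}$. Also, $W$ changes by at most $2m$ in $m$ steps, and we may assume $W_*\ge4m$. Hence Eq.(12) gives

$$P(\tau<\infty,\ Z(\tau)>2\mu)\le CW_0^{-1-\alpha}+C\,E\sum_{i<\tau}W(i)^{-2-2\alpha}\le\frac C{W_0}.$$

Thus $P(\tau=\infty)\ge1/2$ for all large $W_0$.

*3) The rate.* On $\{\tau=\infty\}$, Eq.(12) forces $W(i)\to\infty$. Write the Doob decomposition of the stopped process as $H(W(n))=H(W_0)+D_n+M_n$, with $M$ a martingale. By Eq.(11), on this event,

$$D_{n+1}-D_n\asymp W(n)^{-1-\alpha},\qquad \langle M\rangle_n\le CD_n .$$

If $D_n$ were bounded, $M_n$ would converge and $W$ would be bounded. So $D_n\to\infty$, and the martingale strong law gives $M_n=o(D_n)$. Hence $W(n)\asymp D_n$, the increments of $D_n^{2+\alpha}$ are eventually of order one, and $W(n)\asymp n^{1/(2+\alpha)}$.

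*4) Arbitrary initial vectors.* By Eq.(4), there is $\eta>0$ with $\mu\psi(1+\eta)>\gamma$. Consider a step with $\phi=(1,-\mathrm{sgn}\,w_2,\dots,-\mathrm{sgn}\,w_N)$ and $e\in[1,1+\eta]$, taking $\mathrm{sgn}\,0=1$. It raises $W$ by at least a constant. It moves each other weight toward zero, possibly past it, by an amount in $[c,2\mu]$. Because of the Gaussian part of the noise, the probability of such a step is bounded below on bounded sets.

So from any ball, with probability bounded below, the filter reaches a starting point of step 1 with $W_0$ large and then diverges at the rate of step 3. Fatou's lemma gives the bound on the MSD. By Lévy's zero-one law, on the event that a ball is visited infinitely often the filter must diverge, so this event is null. Hence $\|\tilde w(i)\|\to\infty$ almost surely. ∎

*Remark 4:* The $l_0$-LMS algorithm is stable under the same noise whenever Eq.(1) holds. Indeed, $E\|(I-\mu\phi\phi^T)d\|^2=(1-\mu(2-\mu N))\|d\|^2$, the other terms are bounded in $L^2$, and Minkowski's inequality applies. The argument for $l_0$-MCC in [1] has the form $\mathrm{MSD}(i+1)=a(i)\mathrm{MSD}(i)+B(i)$, with $|a(i)|<1$ and $B(i)$ bounded. It fails because the kernel allows $a(i)\to1$.

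*Remark 5:* For $N=1$, step 2 is unnecessary and $\lambda=0$ is allowed. So the plain scalar MCC filter can diverge with probability one, in contrast with the noiseless case [6].

*Remark 6:* No noise with tail $O(t^{-\alpha})$ can do much better than Theorem 3. By Lemma 2, outside a fixed ball $Q(\tilde w)^{(1+\alpha)/2}$ increases only if some $|v^{(l)}|\ge\delta\|\tilde w\|$, and then by at most $C\|\tilde w\|^\alpha$. Its mean increment is therefore bounded, which gives $\mathrm{MSD}(i)=O(i^{2/(1+\alpha)})$.

## V. Conclusion

We determined which bounds on the noise tail guarantee mean-square stability of $l_0$-MCC and MB-$l_0$-MCC under Rademacher sensing. They are exactly the bounds dominated by a translate of the kernel, at every step size. Finite variance is not enough, and it permits almost sure divergence with an MSD exponent arbitrarily close to $1/2$.

The unstable noises are worst-case constructions with long time scales, so they limit what can be guaranteed and do not describe typical simulations. They also require fresh data, since recycled data always give bounded iterates. The worst-case growth exponent of the MSD under i.i.d. noise with tail $O(t^{-\alpha})$ lies between $2/(2+\alpha)$ and $2/(1+\alpha)$, and its exact value remains open.

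## Appendix A: Proof of Lemma 1

Choose $\epsilon<\min(1/6,1/N)$ so small that $6\sqrt\epsilon\,\|a\|\le\|P_Fa\|$ for all of the finitely many visible pairs $(a,F)$.

Let $\|d\|=1$, let $F$ be leading, and put $m=\dim F$ and $r=\|P_Fd\|^2$. Comparing $F$ with $\mathbb R^N$ gives $(1+\epsilon^m)r\ge1$. Hence $m\ge1$, $r\ge1/2$, and

$$\|d-P_Fd\|^2=1-r\le\epsilon^m\le\epsilon .$$

Let $a$ be visible and put $s=a^TP_Fd/\|P_Fa\|$. The subspace $F\cap a^\perp$ belongs to $\mathcal F$ and has dimension $m-1$. The projection of $d$ onto it has squared norm $r-s^2$. Since $F$ is leading,

$$(1+\epsilon^{m-1})(r-s^2)\le(1+\epsilon^m)r+\epsilon^N .$$

Therefore $2s^2\ge(\epsilon^{m-1}-\epsilon^m)/2-\epsilon^m\ge\epsilon^{m-1}/4$. It follows that

$$|a^TP_Fd|\ge\tfrac13\|P_Fa\|\epsilon^{(m-1)/2},\qquad |a^T(d-P_Fd)|\le\|a\|\epsilon^{m/2}\le\tfrac16\|P_Fa\|\epsilon^{(m-1)/2}.$$

The lemma follows with $\delta=\frac16\epsilon^{(N-1)/2}\min\|P_Fa\|$, where the minimum is over visible pairs. ∎

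## Appendix B: Proof of Lemma 3

Put $d=\tilde w-tu_1$, so that $e=\phi^Td+\phi_1t+v$. We take $\mathrm{sgn}\,0=1$, and all constants are independent of $k$. While $\|d\|\le5k$, the attraction does not act on the first coordinate, so Lemma 2 applies to $d$.

Call a sample a *hit* if $v=-\phi_1t$. A hit has $e=\phi^Td$, and hence $\xi\ge0$ in Eq.(6). Call a hit *aligned* if $\phi=\mathrm{sgn}(d)$. An aligned hit has probability $2^{-N-1}p_k$. It is visible to every leading $F$, because

$$\phi^TP_Fd\ge\|d\|_1-\sqrt{N\epsilon}\,\|d\|>0,$$

and it has $\xi=\psi(\|d\|_1)$.

*Proof of (a).* We prescribe an event $\mathcal E_i$ at each step. If the conditional probabilities of these events have product at least $\pi$ along every prescribed path, then all of them occur with probability at least $\pi$. This holds because $\prod_i1_{\mathcal E_i}/P(\mathcal E_i\mid\text{past})$ has mean one.

By Eq.(4), choose $\eta\in(0,1)$ with $\mu S\psi(1+\eta)>\gamma$. Until $\tilde w_1\ge t-2k$, require all $S$ samples to satisfy

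$$\phi=(1,-\mathrm{sgn}\,\tilde w_2,\dots,-\mathrm{sgn}\,\tilde w_N),\qquad e\in[-1-\eta,-1].$$

Each such step raises $\tilde w_1$ by an amount in $[c,C]$. It keeps $|\tilde w_j|\le\max(R,\mu S+\gamma)$ for $j\ge2$. The required noise values satisfy $|v+\tilde w_1|\le C$, so for large $k$,

$$t-|v|\ge(t-|\tilde w_1|)/2\ge k .$$

They therefore lie on the $k$-th ladder, and the step has probability at least

$$c\exp\left(-4St^4/(t-|\tilde w_1|)^2\right).$$

There are at most $Ct$ steps. Since $\tilde w_1$ increases by at least $c$ each time, the sum of $(t-|\tilde w_1|)^{-2}$ over these steps is at most $C/k$. So this stage has probability at least $\exp(-Ct^4/k)$, and it ends with $\|d\|\le3k$.

Next, until the core is reached, require all $S$ samples to be aligned hits. Outside the core $\|d\|\ge R_0$. By Eqs.(6) and (7), each step lowers $Q(d)$ by at least $\exp(-Ck^2)$, and in particular $\|d\|\le5k$ throughout. The core is thus reached within $\exp(Ck^2)\le t$ steps. Each has probability at least $\exp(-Ct^2)$, and $t^3\le t^4/k$. This proves (a).

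*Proof of (b).* Put $Y=(Q(d)-Q_1)^+$ and suppose $Y\le1$. If $\|d\|<R_0$, then $Y'=0$. Otherwise Lemma 2 gives

$$Y'\le Y+\Xi,\qquad \Xi=C\sum_{l\ \text{not a hit}}|\psi(e^{(l)})| .$$

Let $\mathcal E$ be the event that the first sample is an aligned hit and the others have $v=0$. Then $P(\mathcal E)\ge cp_k$. On $\mathcal E$ we have $\Xi\le C\psi(t-C)$, which tends to zero. So Lemma 2 gives $Y'\le(Y-c)^+$ on $\mathcal E$.

We claim that for one sample,

$$E\left[\exp(Ct^4|\psi(e)|)-1;\ \text{not a hit}\right]=o(p_k). \tag{13}$$

Since $|\phi^Td|\le C$, the parts of the noise law contribute as follows.

- The atom at zero, the earlier components and the atom $v=\phi_1t$ have $|e|\ge t-b_k/2$. They contribute at most $Ct^5\exp(-(t-b_k/2)^2/2)=o(p_k)$.
- On the $k$-th ladder, put $s=t-|v|\in[k,t]$. Then $Ct^4|\psi(e)|\le Ct^4\psi(s-C)\le t^4/(4s^2)$. The ladder contributes at most $2t\exp(-3t^2/4)=o(p_k)$.
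- The later components have total mass at most $\exp(-t_{k+1})\le\exp(-t^5)$. They contribute at most $\exp(Ct^4-t^5)=o(p_k)$.

This proves Eq.(13). By independence of the samples, $E\exp(t^4\Xi)=1+o(p_k)$.

Put $\Lambda=\exp(t^4Y)$. Always $\Lambda'\le\Lambda\exp(t^4\Xi)$, and on $\mathcal E$ we have $\Lambda'\le1+\Lambda/2$. Therefore, for large $k$,

$$E\Lambda'\le\Lambda\left(1+o(p_k)-P(\mathcal E)/2\right)+1\le\Lambda+1 .$$

This bound is trivial when $\|d\|<R_0$. Start in the core, where $\Lambda=1$, and stop when $Y>1$. The probability of stopping within $n_k$ steps is at most $(n_k+1)\exp(-t^4)\le1/2$. ∎

## Appendix C: Proof of Lemma 4

Let $I=[3.5L,\,3.5L+1]+4L\mathbb Z$. Let $U$ be a continuous $4L$-periodic function with slope $L^3/\mu$ outside $I$ and slope $-(4L-1)L^3/\mu$ on $I$. Define $H(W)=\int_0^W\exp(U)$. Then $H'$ is bounded above and away from zero, and $H$ is convex on every interval that misses $I$.

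Denote the integral in the lemma by $\mathcal I$, and put

$$m_\pm=\int\psi(t-\bar W)^\pm\,\Pi(dt).$$

We always have $m_-\le2$, and all jumps have size less than 2. By periodicity, assume $\bar W\in[-1,4L-1)$.

*Case 1: $\bar W\le3L-2$.* For large $L$, the interval $[W-2,W+2]$ misses $I$. By convexity, the negative jumps contribute at least $-2\mu H'(W)$. The interval $[\bar W+1,\bar W+2]$ has $\Pi$-measure at least $\exp(-L^2)$ and produces jumps of at least $\mu\psi(2)\ge\mu/4$. Thus, for large $L$,

$$\mathcal I\ge\mu H'(W)\left[\exp(-L^2)\,\frac{\exp(L^3/4)-1}{L^3}-2\right]\ge\mu H'(W).$$

*Case 2: $\bar W>3L-2$.* The atom at $4L$ gives $m_+\ge\psi(L+2)$. On the other side,

$$m_-\le\exp(-L^2)+2\psi(3L-2)\le m_+/8 .$$

If $[W-2,W+2]$ misses $I$, convexity gives $\mathcal I\ge\mu H'(W)(m_+-m_-)$.

Otherwise $|\bar W-3.5L|\le B+3$, so the support of $\Pi$ is at distance at least $L/4$ from $\bar W$. Every jump is then at most $\mu\psi(L/4)$. Over such a jump, $H'$ changes by a factor of at most $\exp(4L^4\psi(L/4))\le2$. Hence $\mathcal I\ge\mu H'(W)(m_+/2-2m_-)$.

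In both situations $\mathcal I\ge\mu H'(W)\psi(L+2)/4$. None of the conditions on $L$ involves $\mu$. ∎
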